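# A Short Proof and a Correction of the Error Bound for High-dimensional Quantile Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tucker decomposition makes quantile regression on tensor covariates feasible. Lu, Zhu and Lian (2020) introduced this approach, stating asymptotic normality in fixed dimensions and, as their main result, an error bound for a sparse estimator in high dimensions. We show that this bound is false in the generality stated. Under the same conditions we prove a corrected bound by a short convexity argument that needs no restricted cone and no perturbation analysis of the core tensor. It yields the published bound under three explicit provisos, and counterexamples show that none of them can be dropped. We also give a short proof of the asymptotic normality theorem at full strength.

**Keywords:** Convexity, Quantile regression, Sparsity, Tensor regression, Tucker decomposition

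## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) models a chosen quantile of a response through its covariates, and its theory for sparse coefficient vectors is well developed (Belloni and Chernozhukov, 2011). For array-valued covariates, Lu et al. (2020) gave the coefficient a Tucker decomposition and penalized the $\ell_1$ norm of the Kronecker product of its factors. The resulting problem is not convex, and the factors are determined only up to rotation.

Related work avoids this indeterminacy. For least squares autoregression, Wang et al. (2019) identify the factors through the higher-order singular value decomposition and a spectral gap condition. Lu et al. (2024) and Song et al. (2026) penalize the coefficient tensor directly, and so study different estimators. For the estimator of Lu et al. (2020), the only analysis we know is the original one. It combines a cone condition, perturbation bounds for the factors and the core, and an empirical process bound over a nonconvex set.

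Our contributions are the following.

- We give a short proof of a high-dimensional error bound (Theorem 2). We compare the estimator with the feasible decomposition of the true tensor that has the smallest penalty. This produces an inequality in the estimation error alone, which remains true when the error is shrunk towards zero. A deviation bound on one $\ell_1$ ball then finishes the proof.
- We show that Theorem 2 of Lu et al. (2020) cannot be proved as printed. Our bound departs from it in three respects, and each departure is justified by a counterexample.
- We reprove their Theorem 1 without entropy bounds, a Bahadur representation, or the theory of overparameterized models.

Several ingredients are classical. Shrinking an estimator towards the truth is a standard device for convex losses (van de Geer, 2008; Chinot et al., 2020). Lemma 1 is a $\sin\Theta$ inequality combined with Proposition 2.2 of Vu and Lei (2013). Lemma 3 uses the same tools as Belloni and Chernozhukov (2011) and Lu et al. (2020). The proof of Theorem 1 joins the method of Pollard (1991) and Knight (1998) to the tangent space argument of Geyer (1994). All three lemmas are proved here. Beyond elementary facts, we quote only symmetrization, contraction and the convexity lemma.

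Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the counterexamples. The theorems are proved in Appendix A, which does not depend on Section 4.

## 2. Models and estimation

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. For an index set $T$, $V_T$ consists of the rows of $V$ indexed by $T$.

Let $\mathcal A\in\mathbb R^{p_1\times\cdots\times p_K}$ have mode-$k$ matricization $\mathcal A_{(k)}$ of rank $r_k\ge1$, and put $p=\prod_kp_k$ and $r=\prod_kr_k$. A Tucker decomposition $\mathcal A=\mathcal G\times_1U_1\cdots\times_KU_K$, with $U_k\in\mathbb R^{p_k\times r_k}$, reads in vector form
$$a=Ug,\qquad a=\operatorname{vec}(\mathcal A),\quad g=\operatorname{vec}(\mathcal G),\quad U=U_K\otimes\cdots\otimes U_1 .$$
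Note that $\|U\|_1=\prod_k\|U_k\|_1$. The decomposition is *orthonormal* if $U_k^\top U_k=I$ for all $k$, in which case $g=U^\top a$. Given one such decomposition, the others are exactly those with factors $U_kO_k$, where the $O_k$ are orthogonal matrices.

### 2.2 Tucker tensor quantile regression

We observe $n\ge2$ independent copies of $(\mathcal X,y)$. With $x=\operatorname{vec}(\mathcal X)$ and $\tau\in(0,1)$, the model is
$$y=x^\top a+\varepsilon,\qquad \Pr(\varepsilon\le0\mid x)=\tau .$$
As in the original theorems, there is no intercept. The loss $\rho_\tau(u)=u\{\tau-I(u\le0)\}$ is convex and 1-Lipschitz. Define
$$Q_n(v)=\frac1n\sum_{i=1}^n\{\rho_\tau(\varepsilon_i-x_i^\top v)-\rho_\tau(\varepsilon_i)\},\qquad Q(v)=EQ_n(v).$$
Both functions are convex and vanish at zero, so
$$Q_n(\alpha v)\le\alpha Q_n(v),\qquad Q(\alpha v)\le\alpha Q(v)\qquad(0\le\alpha\le1).\tag{1}$$

Collect the entries of a core and $K$ factors in a vector $\phi$, and let $h(\phi)$ be the vectorized tensor they produce. The map $h$ is polynomial. The nonsparse estimator is $h(\hat\phi)$, where $\hat\phi$ is any minimizer of $Q_n(h(\phi)-a)$.

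### 2.3 Sparse Tucker tensor quantile regression

The sparse estimator is $\operatorname{vec}(\hat{\mathcal A})=\hat U\hat g$, where $(\hat U,\hat g)$ is any solution of
$$\min_{V,z}\ Q_n(Vz-a)+\lambda\|V\|_1\quad\text{subject to}\quad V=V_K\otimes\cdots\otimes V_1,\ \ V_k^\top V_k=I_{r_k},\ \ \|z\|_\infty\le\bar g.\tag{2}$$
Up to an additive constant, this is criterion (5) of Lu et al. (2020), minimized over the parameter space in their condition C5.

## 3. Theoretical properties

Let $f(\cdot\mid x)$ be the conditional density of $\varepsilon$, and set $D_0=E(xx^\top)$ and $D_1=E\{f(0\mid x)xx^\top\}$. We keep the original numbering of the conditions and begin with fixed dimensions.

**C1.** Uniformly in $x$, $f(0\mid x)$ is bounded below by a positive constant, and $f(\cdot\mid x)$ and its derivative are bounded.

**C2.** $E\|x\|^3$ is finite and $D_0$ is positive definite.

**C3.** The minimization is restricted to values $h(\phi)$ in a bounded neighbourhood of $a$.

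That $a$ is an interior point is tacit in the original, and no such limit theorem can hold for an arbitrary bounded set. Our proof does not use boundedness.

**Theorem 1.** *Assume C1–C3. Let $H$ be the Jacobian of $h$ at any $\phi_0$ with $h(\phi_0)=a$. Put $P=H(H^\top D_1H)^-H^\top D_1$ and $\Gamma=\tau(1-\tau)D_1^{-1}D_0D_1^{-1}$. Then*
$$\sqrt n\,\{h(\hat\phi)-a\}\xrightarrow{d}N(0,P\Gamma P^\top).$$

In the sparse case the model may change with $n$, while the constants in C1 and C6 stay fixed. Let $a=Ug$ be an orthonormal decomposition.

**C4.** $\|U_k\|_0\le s_k$ for every $k$. We put $s=\prod_ks_k$.

**C5.** $\|g\|_\infty\le\bar g$, so that $(U,g)$ is feasible in (2).

**C6.** $E\exp(v^\top x)\le C\exp(C\|v\|^2)$ for all $v$, and the eigenvalues of $D_0$ lie between two positive constants.

**C7.** The largest and smallest nonzero singular values of $\mathcal A_{(k)}$ are $\sigma_{\max,k}$ and $\sigma_{\min,k}$.

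Lu et al. (2020) also assume C8, that $Q(v)\ge c_1(\|v\|^2\wedge\|v\|)$ on a restricted set. We do not need it. Their Theorem 2 asserts that if $\lambda\ge c_2\bar g\sqrt{\log(p\vee n)/n}$ with $c_2$ large, and $d_n\lambda/\bar g=o(1)$, then
$$\|\hat{\mathcal A}-\mathcal A\|_F\le Cb_n\lambda/\bar g\tag{3}$$
with probability at least $1-(p\vee n)^{-c_3}$. Here, up to constant factors,
$$b_n=\bar g\sqrt s\sum_k\sqrt{\frac r{r_k}}\frac{\sigma_{\max,k}}{\sigma_{\min,k}^2}+(\bar g+1)\sqrt r\Big(1+\sum_k\frac{\|\mathcal A\|_F\,\sigma_{\max,k}}{\sigma_{\min,k}^2}\Big),$$
$$d_n=\bar g\sqrt s\sum_k\sqrt{\frac r{r_k}}\frac1{\sigma_{\min,k}^2}+(\bar g+1)\sqrt r\sum_k\frac{\|\mathcal A\|_F}{\sigma_{\min,k}^2}.$$

Section 4 disproves this assertion. Two steps of the original proof are responsible. First, its display (20) treats a rotated version of the estimator as a minimizer, although rotation changes both the penalty and $\|\hat g\|_\infty$. Second, its final inequality, of the form $t^2\wedge t\le C(\lambda/\bar g)(b_nt+d_nt^2)$, is also satisfied by all large $t$.

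To account for rotations, define
$$L_k=\min_O\|U_kO\|_1,\qquad L=\prod_kL_k,\qquad \nu_k=1\vee\max_O\frac{\|U_kO\|_0}{s_k},$$
where $O$ ranges over orthogonal matrices. Thus $L$ is the smallest value of $\|V\|_1$ over all orthonormal decompositions $a=Vz$. Let $L+\gamma$ be the smallest value over those with $\|z\|_\infty\le\bar g$; it is attained, by C5 and compactness. Finally, set
$$\beta_n=\sqrt s\sum_k\sqrt{\frac{\nu_kr}{r_k}}\,\frac1{\sigma_{\min,k}}.$$

**Theorem 2.** *Assume C1 and C4–C7, and let $c_3>0$. There are constants $c_2$ and $C$, depending only on $c_3$ and the constants in C1 and C6, with the following property. If $\lambda\ge c_2\bar g\sqrt{\log(p\vee n)/n}$, then with probability at least $1-(p\vee n)^{-c_3}$ every solution of (2) satisfies*
$$\|\hat{\mathcal A}-\mathcal A\|_F\wedge1\le C\big(\lambda\beta_n+\sqrt{\lambda\gamma}\big).$$

When the $\nu_k$ are bounded, the first terms of $b_n$ and $d_n$ show that $\bar g\beta_n\le Cb_n$ and $\bar g\beta_n\le Cd_n\max_k\sigma_{\min,k}$. The published bound follows at once.

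**Corollary 1.** *In the setting of Theorem 2, suppose that*

*(i) $\lambda\beta_n=o(1)$, (ii) $\gamma=0$, and (iii) $\max_k\nu_k=O(1)$.*

*Then for large $n$, with probability at least $1-(p\vee n)^{-c_3}$, the error is at most $C\lambda\beta_n$, and in particular (3) holds. Given (iii), proviso (i) follows from $b_n\lambda/\bar g=o(1)$. It also follows from the original condition $d_n\lambda/\bar g=o(1)$ when the $\sigma_{\min,k}$ are bounded above.*

The bound $C\lambda\beta_n$ is sharper than (3), since it contains neither the condition numbers $\sigma_{\max,k}/\sigma_{\min,k}$ nor the second term of $b_n$.

If C4 and C5 are understood to hold whichever orthonormal decomposition is called the true one, then $\nu_k=1$ and $\gamma=0$, so (ii) and (iii) are automatic. They also hold much more widely.

- Since $U_kO$ has at most $s_k$ nonzero rows, $\nu_k\le r_k$. Hence (iii) holds for bounded ranks, and always $\beta_n\le\sqrt{sr}\sum_k\sigma_{\min,k}^{-1}$.
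- Proviso (ii) holds if $\bar g\ge\min_k\sigma_{\max,k}$, because this number bounds every entry of every core.
- Proviso (ii) also holds if each $U_k$ has columns $u_j$ with disjoint supports, because then $\|U_kO\|_1=\sum_j\|u_j\|_1\|O_{j\cdot}\|_1\ge\|U_k\|_1$.

## 4. Counterexamples

Throughout this section $K=2$, $\tau=1/2$, and $x\sim N(0,I_p)$ is independent of $\varepsilon\sim N(0,1)$. We take $\lambda=c_2\bar g\sqrt{\log(p\vee n)/n}$ for any fixed $c_2>0$, and identify matrices with their vectorizations. Then
$$0\le Q(v)=\frac{\sqrt{1+\|v\|^2}-1}{\sqrt{2\pi}}\le\frac{\|v\|^2}4,\tag{4}$$
and C1, C6 and C8 hold. Each example meets all the hypotheses of the published theorem and two provisos of Corollary 1, yet violates (3).

### 4.1 Proviso (i) cannot be dropped

Let $\mathcal A$ be the $n\times n$ matrix of ones, with $r_k=1$, $s_k=n$ and $\bar g=n$. Its only nonzero singular value is $n$, so $b_n\asymp n$ and $d_n\asymp1$. As $\lambda/\bar g\to0$, (3) predicts an error of $o(n)$.

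Compare the estimator with a zero core and coordinate vectors as factors. This gives
$$\lambda\|\hat U\|_1\le\lambda+\frac1{2n}\sum_i|y_i|=\lambda+O_p(n),$$
so $\|\hat U\|_1=O_p(\sqrt n)$. The estimate is a multiple of the unit vector $\hat U$, and therefore
$$\|\hat{\mathcal A}-\mathcal A\|_F^2\ge n^2-(a^\top\hat U)^2\ge n^2-\|\hat U\|_1^2=n^2\{1-o_p(1)\}.$$

### 4.2 Proviso (ii) cannot be dropped

Let $p_k=r_k=2$, $s_k=4$, $\bar g=1$ and $\mathcal A=(1+\delta)I_2$, where $\delta=\lambda^{2/3}/4$. Condition C5 holds for large $n$, with $U_1$ a rotation by $\pi/4$ and $U_2=I_2$. Both $b_n$ and $d_n$ are bounded, so (3) predicts an error of $O(\lambda)$. We show that the error exceeds $\delta/2=\lambda^{2/3}/8$ with probability tending to one.

Suppose that $\|\hat{\mathcal A}-\mathcal A\|_F\le\delta/2$, and put $O=\hat U_1^\top\hat U_2$. The estimated core is $(1+\delta)O+\hat U_1^\top(\hat{\mathcal A}-\mathcal A)\hat U_2$, and its entries lie in $[-1,1]$. Hence
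$$\|O\|_\infty\le\frac{1+\delta/2}{1+\delta}\le1-\frac\delta4 .$$
In each row of the orthogonal matrix $O$, the smaller modulus $w$ thus lies in $[\sqrt\delta/2,1/\sqrt2]$. The row has $\ell_1$ norm at least $w+1-w^2\ge1+\sqrt\delta/8$. The two rows of a $2\times2$ orthogonal matrix have equal $\ell_1$ norms, so writing $O$ as a sum of two outer products gives
$$\|\hat U_1\|_1\|\hat U_2\|_1\ge2\|O\|_1\ge4+\sqrt\delta/2 .$$

The point whose core and factors all equal $I_2$ is feasible and has $\|V\|_1=4$. By optimality, (4) and Lemma 3(b) with $R=2\delta$ and $\mu=\lambda$, outside an event of vanishing probability,
$$\lambda\sqrt\delta/2\le Q_n(I_2-\mathcal A)-Q_n(\hat{\mathcal A}-\mathcal A)\le\delta^2/2+\lambda\delta .$$
This says $1/2\le1/16+\sqrt\delta$, which is false for large $n$.

Taking $U_1$ to be the rotation with cosine $1/(1+\delta)$ shows that $\gamma=O(\sqrt\delta)$. Theorem 2 therefore gives the correct order $\lambda^{2/3}$ in this example.

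### 4.3 Proviso (iii) cannot be dropped

Fix $m=2^\ell\ge32$. For a unit vector $w\in\mathbb R^m$, let $\mathcal A_w=I_m-ww^\top$, with $r_k=m-1$ and $\bar g=1$. All nonzero singular values equal one, so $\gamma=0$.

Suppose $w$ has positive entries. For each of the $m-1$ dyadic blocks of length at least two, take a unit vector orthogonal to $w$ in the span of the restrictions of $w$ to the two halves of the block. These vectors form a weighted Haar basis of $w^\perp$, which is orthonormal and has $m\ell$ nonzero entries. So C4 holds with $s_k=m\ell$, $d_n$ does not depend on $n$, and (3) predicts an error of at most $Cm^{3/2}\ell\lambda$.

We claim that for all large $n$ there is such a $w$ for which the error exceeds $\eta=m^2\lambda/4$ with probability more than $1/2$. Letting $m$ grow slowly with $n$ then contradicts (3).

Suppose the claim fails for some large $n$. Along the arc from $w_0=(1,0,\dots,0)^\top$ to $w_N=m^{-1/2}(1,\dots,1)^\top$, choose points with $\|\mathcal A_{w_j}-\mathcal A_{w_{j-1}}\|_F\le\eta$ and $N\le3/\eta$. For each $j\ge1$, fix a sample from the model $\mathcal A_{w_j}$ on which the error is at most $\eta$ and the bound of Lemma 3(b) holds with $R=2m\eta$ and $\mu=\lambda$. Let $B_j$ be the resulting estimate and $q_j$ its value of $\|\hat U\|_1$. Put $B_0=\mathcal A_{w_0}$, with coordinate factors and $q_0=(m-1)^2$.

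The decomposition of $B_{j-1}$ is feasible in the $j$th problem, and $\|B_{j-1}-\mathcal A_{w_j}\|_F\le2\eta$. By optimality and (4),
$$\lambda(q_j-q_{j-1})\le Q_n(B_{j-1}-\mathcal A_{w_j})-Q_n(B_j-\mathcal A_{w_j})\le\eta^2+\lambda m\eta .$$
Summing over $j$ gives $q_N\le(m-1)^2+3m^2/4+3m$.

A unit vector whose entries sum to zero has $\ell_1$ norm at least $\sqrt2$, because its positive and negative parts have equal $\ell_1$ norms. Thus $L\ge2(m-1)^2$ for $\mathcal A_{w_N}$, and Lemma 2 gives $q_N\ge2(m-1)^2-o(1)$. The two bounds on $q_N$ are incompatible for $m\ge32$, which proves the claim.

Here $\beta_n\le2m^2\ell$, so Theorem 2 is sharp up to a factor of order $\log m$.

## 5. Conclusion

Once the penalty is compared with its minimum over the decompositions of the true tensor, the sparse Tucker estimator can be analysed like a convex one. This shortens the proof of the error bound and identifies the provisos that the published statement omits. Like the original results, ours concern global minimizers and make no claim about the convergence of any algorithm.

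## Appendix A.

Below, $c$ and $C$ are positive constants that may differ between occurrences. Integrating the derivative of $z\mapsto\rho_\tau(\varepsilon-z)$ gives the identity of Knight (1998),
$$\rho_\tau(\varepsilon-z)-\rho_\tau(\varepsilon)=-z\{\tau-I(\varepsilon\le0)\}+\int_0^z\{I(\varepsilon\le t)-I(\varepsilon\le0)\}\,dt .\tag{5}$$
Taking expectations and using C1, we obtain
$$\big|Q(v)-\tfrac12v^\top D_1v\big|\le C\,E|x^\top v|^3 .\tag{6}$$

### A.1 Proof of Theorem 1

Write $\|u\|_D^2=u^\top D_1u$. For this norm, $P$ is the orthogonal projection onto the column space of $H$. The factors in $\phi_0$ have full column rank, so an invertible linear change of parameters that preserves $h$ makes them orthonormal. This does not alter $P$, and we assume it done. Put
$$\hat u=\sqrt n\,\{h(\hat\phi)-a\},\qquad z_n=D_1^{-1}n^{-1/2}\sum_ix_i\{\tau-I(\varepsilon_i\le0)\}.$$
Since $z_n\xrightarrow{d}N(0,\Gamma)$, it suffices to prove $\hat u=Pz_n+o_p(1)$.

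Fix $u$. By (5) and (6), the mean of $nQ_n(u/\sqrt n)+u^\top D_1z_n$ tends to $\|u\|_D^2/2$. Its variance is at most $E\{(x^\top u)^2I(|\varepsilon|\le|x^\top u|/\sqrt n)\}$, which tends to zero. The convexity lemma (Pollard, 1991) states that random convex functions converging pointwise in probability to a finite nonrandom function do so uniformly on compact sets. Hence, uniformly on compact sets,
$$nQ_n(u/\sqrt n)=\tfrac12\|u-z_n\|_D^2-\tfrac12\|z_n\|_D^2+o_p(1).\tag{7}$$

Optimality gives $Q_n(\hat u/\sqrt n)\le0$. If $\|\hat u\|_D>M$, then by (1) the left side of (7) is nonpositive at some $u$ with $\|u\|_D=M$. This forces $\|z_n\|_D\ge M/2-o_p(1)$. Thus $\hat u=O_p(1)$.

By Lemma 1, $h(\hat\phi)$ has an orthonormal decomposition whose factors $V_k$ are, after rotation, within $O_p(n^{-1/2})$ of the $U_k$. Its core $V^\top h(\hat\phi)$ is then within $O_p(n^{-1/2})$ of $U^\top a$. A Taylor expansion of $h$ gives $\hat u=P\hat u+o_p(1)$.

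Conversely, write $Pz_n=Hw_n$ with $w_n=O_p(1)$. The point $h(\phi_0+w_n/\sqrt n)=a+\{Pz_n+o_p(1)\}/\sqrt n$ is feasible with probability tending to one. Optimality and (7) yield
$$\|P\hat u-z_n\|_D^2\le\|Pz_n-z_n\|_D^2+o_p(1).$$
By Pythagoras' theorem, $\|P\hat u-Pz_n\|_D^2=o_p(1)$. ∎

### A.2 Proof of Theorem 2

Put $\Delta=\hat U\hat g-a$ and $\mu=\lambda/\bar g$. Let $T_k$ index the nonzero rows of $U_k$, and let $T=T_1\times\cdots\times T_K$. Then $|T|\le s$, and $a$ vanishes outside $T$.

*Step 1: eliminating the factors.* By optimality, $Q_n(\Delta)+\lambda\|\hat U\|_1\le\lambda(L+\gamma)$. Lemma 2 turns this into
$$Q_n(\Delta)+\lambda\|\hat U_{T^c}\|_1\le\sqrt2\,\lambda\beta_n\|\Delta\|+\lambda\gamma .$$
Since $\Delta_{T^c}=\hat U_{T^c}\hat g$, we have $\|\Delta\|_1\le\sqrt s\|\Delta\|+\bar g\|\hat U_{T^c}\|_1$. Also $\sqrt s\le\bar g\beta_n$, because $r_1\sigma_{\min,1}^2\le\|g\|^2\le r\bar g^2$. Therefore
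$$Q_n(v)+\mu\|v\|_1\le3\lambda\beta_n\|v\|+\lambda\gamma\tag{8}$$
holds at $v=\Delta$. By (1), it holds at $v=\alpha\Delta$ for every $\alpha\in[0,1]$.

*Step 2: shrinking the error.* Take $c_0$ from Lemma 3(a) and define the nonrandom radius
$$t=12\lambda\beta_n/c_0+2\sqrt{\lambda\gamma/c_0},\qquad\text{so that}\qquad3\lambda\beta_nt+\lambda\gamma\le c_0t^2/2 .$$
We show that $\|\Delta\|\wedge1\le t$, and may assume $t<1$. Apply Lemma 3(b) with $R=c_0t^2/\mu$. For $c_2$ large enough, with probability at least $1-(p\vee n)^{-c_3}$,
$$|Q_n(v)-Q(v)|\le c_0t^2/4\quad\text{whenever }\|v\|_1\le R .$$
Suppose that $\|\Delta\|>t$ on this event. By continuity, some $v=\alpha\Delta$ with $0<\alpha<1$ satisfies $c_0\|v\|^2+\mu\|v\|_1=c_0t^2$. Then $\|v\|\le t$ and $\|v\|_1\le R$, so Lemma 3(a) and (8) give
$$c_0t^2\le Q(v)+\mu\|v\|_1\le Q_n(v)+\mu\|v\|_1+\tfrac14c_0t^2\le\tfrac34c_0t^2 ,$$
a contradiction. ∎

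It remains to prove the three lemmas. The first two are deterministic. In both, $\mathcal B$ is any tensor having an orthonormal decomposition with factors $V_k\in\mathbb R^{p_k\times r_k}$, and $V=V_K\otimes\cdots\otimes V_1$.

**Lemma 1.** *For each $k$ there is an orthogonal matrix $O_k$ with*
$$\|V_k-U_kO_k\|_F\le\sqrt2\,\|\mathcal B-\mathcal A\|_F/\sigma_{\min,k}.$$

**Proof.** By the polar decomposition, choose $W=U_kO_k$ so that $M=V_k^\top W$ is symmetric and positive semidefinite. Its eigenvalues lie in $[0,1]$. With $\Pi=I-V_kV_k^\top$,
$$\|V_k-W\|_F^2=2\operatorname{tr}(I-M)\le2\operatorname{tr}(I-M^2)=2\|\Pi W\|_F^2 .$$
Since $\Pi\mathcal B_{(k)}=0$ and $\mathcal A_{(k)}\mathcal A_{(k)}^\top\succeq\sigma_{\min,k}^2WW^\top$, we also have $\|\mathcal B-\mathcal A\|_F\ge\|\Pi\mathcal A_{(k)}\|_F\ge\sigma_{\min,k}\|\Pi W\|_F$. ∎

**Lemma 2.** $\|V_T\|_1\ge L-\sqrt2\,\beta_n\|\mathcal B-\mathcal A\|_F$.

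**Proof.** The matrix $U_kO_k$ of Lemma 1 has $\ell_1$ norm at least $L_k$. It has at most $\nu_ks_k$ nonzero entries, all in the rows $T_k$. The Cauchy–Schwarz inequality over these entries gives
$$\|(V_k)_{T_k}\|_1\ge L_k-e_k,\qquad e_k=\sqrt{2\nu_ks_k}\,\|\mathcal B-\mathcal A\|_F/\sigma_{\min,k}.$$
Multiplying over $k$ and telescoping,
$$\|V_T\|_1\ge\prod_k(L_k-e_k)_+\ge L-\sum_ke_k\prod_{j\ne k}L_j .$$
The claim follows because $L_j\le\|U_j\|_1\le\sqrt{s_jr_j}$. ∎

**Lemma 3.** *Under C1 and C6 there are constants $c_0,c>0$ such that:*

*(a) $Q(v)\ge c_0\|v\|^2$ whenever $\|v\|\le1$;*

*(b) for any $R,\mu>0$, with probability at least $1-2p\,e^{-cn\mu^2}$,*
$$Z:=\sup_{\|v\|_1\le R}|Q_n(v)-Q(v)|\le\mu R/4 .$$

**Proof.** (a) The conditions give $v^\top D_1v\ge c\|v\|^2$ and $E|x^\top v|^3\le C\|v\|^3$. By (6), $Q(v)\ge c\|v\|^2$ on a ball of constant radius $t_0\le1$. For $\|v\|\le1$, (1) gives $Q(v)\ge Q(t_0v)/t_0\ge ct_0\|v\|^2$.

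(b) Let $\xi_i$ be independent random signs and let $\Phi$ be convex and increasing. We use two standard inequalities.

- Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1): for i.i.d. $Y_i$ and a class of integrable functions $F$,
$$E\Phi\Big(\sup_F\Big|\sum_i\{F(Y_i)-EF(Y_i)\}\Big|\Big)\le E\Phi\Big(2\sup_F\Big|\sum_i\xi_iF(Y_i)\Big|\Big).$$
- Contraction (Ledoux and Talagrand, 1991, Theorem 4.12): for bounded $S\subset\mathbb R^n$ and 1-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$,
$$E\Phi\Big(\sup_{z\in S}\Big|\sum_i\xi_i\psi_i(z_i)\Big|\Big)\le E\Phi\Big(2\sup_{z\in S}\Big|\sum_i\xi_iz_i\Big|\Big).$$

We also have $E\exp(u\xi_ix_{ij})=E\cosh(ux_{ij})\le e^{Cu^2}$ for all $u$. For $|u|\ge1$ this is immediate from C6. For $|u|\le1$ it follows from C6 and $\cosh(uz)\le1+u^2\cosh z$.

Apply symmetrization, and then contraction conditionally on the data with $\psi_i(z)=\rho_\tau(\varepsilon_i-z)-\rho_\tau(\varepsilon_i)$. For $\theta>0$ this gives
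$$Ee^{\theta Z}\le E\exp\Big(\frac{4\theta R}n\Big\|\sum_i\xi_ix_i\Big\|_\infty\Big)\le2p\exp(C\theta^2R^2/n).$$
Markov's inequality with $\theta=n\mu/(8CR)$ completes the proof. ∎
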